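# Quasi-polynomial smoothed complexity of Riemannian interior point methods without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast local convergence of interior point methods is usually proved near a solution that satisfies the linear independence constraint qualification, strict complementarity, and the second-order sufficient condition. These conditions hold generically, but genericity does not tell us how to reach such a solution. We consider a smooth nonconvex problem with $m$ inequality constraints on a Riemannian submanifold. We add a Gaussian linear term to the objective and Gaussian constants to the constraints. Starting from a strictly feasible point, a randomized interior point method enters, with probability $1-\delta$, a region of quadratic convergence to a strict local minimum of the perturbed problem at which all three conditions hold. It needs $N^{O(\log^3(m+1))}$ steps to do so, where $N$ bounds the dimensions, the smoothness constants, and the reciprocals of the initial slack, the noise level, and $\delta$. No constraint qualification, convexity, or error bound is assumed. The method reveals the perturbation to itself in stages, at a resolution set by the current multipliers and slacks.

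**Keywords** Riemannian optimization · Interior point method · Smoothed analysis · Local minimum

**Mathematics Subject Classification** 65K05 · 90C30 · 90C60

## 1 Introduction

We study the family of problems

$$
\text{RNLO}(w):\qquad \min_{x\in\mathcal M}\ f_v(x):=f(x)+\langle v,x\rangle\quad\text{subject to}\quad g_i(x)+b_i\ge0,\quad i=1,\dots,m. \tag{1}
$$

Here $\mathcal M$ is a closed $d$-dimensional Riemannian submanifold of $\mathbb R^n$, possibly $\mathbb R^n$ itself. The functions $f,g_1,\dots,g_m$ are of class $C^3$, with $m\ge1$, and $w=(v,b)\in\mathbb R^n\times\mathbb R^m$ is a perturbation.

Obara, Okuno, and Takeda [17] proved that a class of Riemannian interior point methods converges near-quadratically, using the extrapolation step of Gould et al. [11]. Lai and Yoshise [15] proved local quadratic convergence of another such method. These results require the linear independence constraint qualification (LICQ), strict complementarity (SC), the second-order sufficient condition (SOSC), and a starting point sufficiently close to the solution.

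Global results stop short of these hypotheses. The trust region method of [18] approaches approximate Karush–Kuhn–Tucker (KKT) points and, under the LICQ, weak second-order stationary points. Without a constraint qualification, Hinder and Ye [13] compute approximate Fritz John points at a cost polynomial in the reciprocal of the tolerance. A limit of barrier minimizers need not be a local minimum [12].

In the worst case, the gap reflects computational hardness. For a quadratic function on a polytope, it is NP-hard to recognize a local minimum [16] or to find a point near one [2]. Even computing an exact KKT point on a box is CLS-complete [10].

On the other hand, Spingarn and Rockafellar [21] showed in the Euclidean setting that, for sufficiently smooth data and almost every $w$, all local minima of (1) satisfy the LICQ, the SC, and the SOSC; see also [7]. This is the usual justification for the three hypotheses, but it gives no running time. Quantitative Sard theorems [23] lose factors exponential in the dimension. Example 2.1 shows that this loss is unavoidable in a statement about all local minima.

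We ask whether a solution of the generic kind can be *found*. Smoothed analysis [20] is the natural setting for the question. It has been applied to the termination of interior point methods for linear programming [19], to the Burer–Monteiro method [4], and recently to gradient and Newton-type methods under conditions such as convexity or gradient domination [5]. We know of no published smoothed bound for computing local minima under general nonconvex constraints.

### 1.1 Our Contribution

1. We prove an algorithmic counterpart of the Spingarn–Rockafellar theorem (Theorem 4.8). With high probability, our method computes a point within distance $\epsilon$ of a strict local minimum of (1) in
$$N^{O(\log^3(m+1))}+O(\log\log(1/\epsilon))$$
steps. The minimum satisfies the LICQ, the SC, and the SOSC with margins $N^{-O(\log^3(m+1))}$. These conditions and the closeness of the iterate to the solution are all conclusions of the theorem.

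2. We introduce a way to use the randomness of the input when the multipliers are unstable. The unrevealed part of $v$ has size proportional to the multiplier $y_i$ along $\operatorname{grad}g_i$. The unrevealed part of $b_i$ has size proportional to the slack $s_i$. With this scaling, an integer measure of degeneracy halves at each outer iteration (Proposition 4.5).

3. We extend the result to equality constraints through an exact penalty function (Corollary 5.1).

**Table 1** Guarantees for problems with nonconvex inequality constraints.

| Reference | Hypotheses besides smoothness and boundedness | Conclusion | Bound |
|---|---|---|---|
| [21] | generic $w$ | LICQ, SC, SOSC at local minima | no algorithm |
| [13] | interior start | approximate Fritz John point | polynomial in $1/\epsilon$ |
| [18] | interior start, LICQ at the limit | weak second-order point | asymptotic |
| [15, 17] | LICQ, SC, SOSC, nearby start | strict local minimum | local rate |
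| **This paper** | interior start, Gaussian $w$ | strict local minimum with LICQ, SC, SOSC | quasi-polynomial $+\log\log(1/\epsilon)$ |

Several ideas have precedents. That random costs make near-ties unlikely underlies the isolation lemmas of [3], and random-walk perturbations appear in online learning [6]. Revealing a Gaussian vector with adaptive covariances is related to stochastic localization [8]. Weighing the number of combinatorial patterns against a codimension is the strategy of [9] for local maximum cuts. Our covering argument combines a Lyapunov–Schmidt reduction with the viewpoint of [23].

### 1.2 Paper Organization

Section 2 fixes the notation and assumptions, and Section 3 describes the method. Section 4 contains the complexity analysis. Section 5 treats equality constraints, and Section 6 lists open questions. The longer proofs are in the appendices.

## 2 Preliminaries

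We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. For $\Sigma\succ0$, let $\|w\|_\Sigma=\langle w,\Sigma^{-1}w\rangle^{1/2}$, and abbreviate $\|(v,0)\|_\Sigma$ to $\|v\|_\Sigma$.

Let $0\prec\Sigma'\prec\Sigma$. To *split* a vector $w$ with law $\mathcal N(\bar w,\Sigma)$ *at* $\Sigma'$ means the following. Take independent $u\sim\mathcal N(0,\Sigma-\Sigma')$ and $u'\sim\mathcal N(0,\Sigma')$, and sample $w'$ from the conditional law of $\bar w+u$ given $\bar w+u+u'=w$. Then

$$
w'\sim\mathcal N(\bar w,\Sigma-\Sigma'),\qquad w-w'\sim\mathcal N(0,\Sigma')\ \text{ independently of } w'. \tag{2}
$$

### 2.1 Notation and Assumptions on the Manifold

We use the terminology of [1]. Let $\Pi_x$ be the orthogonal projector onto $T_x\mathcal M$, and let $R$ be a second-order retraction. Thus $\phi\circ R_x$ has gradient $\operatorname{grad}\phi(x)$ and Hessian $\operatorname{Hess}\phi(x)$ at zero. We assume the following for a known $\Lambda\ge2$.

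**Assumption A1.** The set $\mathcal X=\{x\in\mathcal M: g(x)\ge-2\cdot\mathbf 1\}$ lies in the ball of radius $\Lambda$ about the origin.

**Assumption A2.** For each $x\in\mathcal X$, the maps $R_x$, $f\circ R_x$, $g_i\circ R_x$ and their derivatives of orders one to three have norm at most $\Lambda$ on $\{\|\xi\|\le1/\Lambda\}$. Each $x'\in\mathcal X$ with $\|x'-x\|\le1/(4\Lambda)$ equals $R_x(\xi)$ for some $\xi$ with $\|\xi\|\le2\|x'-x\|$.

Both assumptions hold for some $\Lambda$ whenever $\mathcal X$ is compact. They place no lower bound on any constraint gradient. For $\|v\|\le2$, $\phi\in\{f_v,g_1,\dots,g_m\}$, and $x,x'\in\mathcal X$, they give

$$
\begin{aligned}
\|\operatorname{grad}\phi(x')-\operatorname{grad}\phi(x)\|&\le\Lambda^{O(1)}\|x'-x\|,\\
|\phi(x')-\phi(x)-\langle\operatorname{grad}\phi(x),x'-x\rangle|&\le\Lambda^{O(1)}\|x'-x\|^2.
\end{aligned}\tag{3}
$$

For distant points, (3) follows from boundedness. For nearby points, use Taylor's theorem and $\operatorname{grad}\phi(R_x(\xi))=E(E^\top E)^{-1}\nabla(\phi\circ R_x)(\xi)$, where $E=\mathrm DR_x(\xi)$.

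### 2.2 Optimality Conditions for RNLO($w$)

The Lagrangian is $\mathcal L_w(x,y)=f_v(x)-\langle y,s\rangle$, where $s=g(x)+b$ is the slack. A *KKT pair* $(x,y)$ satisfies
$$\operatorname{grad}_x\mathcal L_w(x,y)=0,\qquad y\ge0,\qquad s\ge0,\qquad\langle y,s\rangle=0.$$
Its active set is $A=\{i:s_i=0\}$. For $\alpha>0$, we call the pair *$\alpha$-nondegenerate* if the following hold.

- **SC:** $\max\{y_i,s_i\}\ge\alpha$ for all $i$.
- **LICQ:** $\|\sum_{i\in A}z_i\operatorname{grad}g_i(x)\|\ge\alpha\|z\|$ for all $z\in\mathbb R^A$.
- **SOSC:** $\langle\operatorname{Hess}_x\mathcal L_w(x,y)\xi,\xi\rangle\ge\alpha\|\xi\|^2$ for every tangent vector $\xi$ orthogonal to the active gradients.

In this case $x$ is a strict local minimum [17, Section 2.2].

**Example 2.1.** Fix a smooth function $\varphi$ with $\varphi(u)=\pm1$ for $\pm u\ge1/2$. On the box $[-1,1]^{q+1}$, consider
$$f(t,x)=-t\sum_{l=1}^q2^{-l}\varphi(x_l)-\sum_{l=1}^qx_l^2.$$
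Let $\|w\|_\infty\le1/4$. On each edge of the perturbed box parallel to the $t$-axis, every $x_l$ is held at its bound by a positive multiplier. Some such edge has slope at most $2^{-q}$ in absolute value, because the sums $\sum_l\pm2^{-l}$ approximate the tilt of $t$ to this accuracy. Hence, for almost every such $w$, some local minimum has an SC margin of at most $2^{-q}$. The algorithm must avoid these minima.

## 3 Proposed Method

Let $w$ be a centered Gaussian vector whose covariance is known and at least $\sigma^2I$. The method receives $w$, a point $x_0\in\mathcal X$, and $\delta\in(0,1)$.

### 3.1 Parameters and States

Let $C\ge1000$ be a sufficiently large absolute constant, and let $N_0$ be sufficiently large in terms of $C$. Fix an integer $N\ge\max\{n,m,\Lambda,1/\sigma,1/\delta,N_0\}$, and put

$$
J=\lceil\log_2(m+1)\rceil+2,\quad\kappa_j=N^{20(j+1)},\quad K=\kappa_{J+2},\quad Q=K^C,\quad\gamma=Q^{-3},\quad\eta=Q^{-C}.
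$$

The barrier parameters are $\mu_{-1}=\mu_0=1$ and $\mu_{j+1}=\eta^3\mu_j^2/\mu_{j-1}$ for $0\le j\le J$, with the single exception $\mu_J=\mu_{J-1}^C$. Thus

$$
\frac{\mu_{j+1}}{\mu_j}\le\eta^3\frac{\mu_j}{\mu_{j-1}}\le\eta^3,\qquad\mu_{J+1}=N^{-O(J^3)}. \tag{4}
$$

We also define

$$
r_j=\sqrt{\kappa_j\mu_j},\quad\ell_j=\frac{\mu_j}{r_j},\quad\theta_j=\frac{\mu_j}{\kappa_j},\quad\varepsilon_j=\gamma^2\frac{\mu_{j+1}}{\mu_j},\quad T_j=\Big\lceil N^6\frac{\mu_j}{\mu_{j+1}}\Big\rceil.
$$

Since $\log(1/\theta_{J+1})=O(\log^4N)$, the choice of $N_0$ ensures

$$
m\log(4N/\theta_j)\le N^2\qquad(0\le j\le J+1). \tag{5}
$$

When a level $j$ is fixed, we drop its index and mark quantities of level $j+1$ with a prime.

A *state of level $j$* is a tuple $\mathcal S=(\bar x,\bar w,\nu,p,\beta)$ with $\bar x\in\mathcal X$, $\bar w=(\bar v,\bar b)$, positive vectors $\nu,\beta\in\mathbb R^m$, and $p_1,\dots,p_m\in\mathbb R^n$. It determines

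$$
\Sigma=\operatorname{diag}\Big(\ell^2I+\sum_ip_ip_i^\top,\ \beta_1^2,\dots,\beta_m^2\Big),
$$
$$
\bar b^+=\bar b+2N^2\beta,\qquad\bar s=g(\bar x)+\bar b^+,\qquad\bar y_i=\mu/\bar s_i,\qquad a_i=\operatorname{grad}g_i(\bar x).
$$

Here $\bar w$ is the part of $w$ revealed so far, and $\Sigma$ is the covariance of the rest. A state of level $j\le J$ is *admissible* if the following hold for all $i$.

- **(S1)** $\|\bar w\|\le5/4+j/N^2$, $\ \bar s_i\ge\theta$, and $\|\operatorname{grad}_x\mathcal L_{\bar w}(\bar x,\bar y)\|\le r$. Moreover, $\Sigma\preceq N^{-18}I$, and $\Sigma\preceq\eta^2I$ if $j\ge1$.
- **(S2)** $\|p_i-\nu_ia_i\|\le\ell/N$, $\ \nu_i\le\gamma\bar y_i$, and $\theta/N^3\le\beta_i\le\theta/N^3+\gamma\bar s_i$.
- **(S3)** $\varepsilon\bar y_i\le\eta\nu_i$, $\ \varepsilon\bar s_i\le\eta\beta_i$, and $\mu'\le\eta^2\nu_i\beta_i$.

By (S2), the unrevealed noise is harmless at the current level. By (S3), it is large on the scale of the next level. The covariance $\Sigma'$ of the next level is defined by

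$$
\nu_i'=\varepsilon\bar y_i,\qquad p_i'=\nu_i'a_i,\qquad\beta_i'=\theta'/N^3+\varepsilon\bar s_i. \tag{6}
$$

To see the purpose of (6), consider isotropic noise instead. Its harmless sizes are about $\sqrt\mu$ in $v$ and $\mu$ in $b$. The last inequality in (S3) would then force $\mu'\le\mu^{3/2}$, and $\log(1/\mu_j)$ would grow exponentially in $j$. With (6), it grows quadratically.

### 3.2 Inner Iteration and Walks

Fix a level $j\ge1$ and data $w$ with $\|w\|\le2$. The barrier function is
$$P_{w,\mu}(x)=f_v(x)-\mu\sum_i\log(g_i(x)+b_i).$$
The *inner iteration* starts at a point whose slacks are at least $\theta$. It repeatedly minimizes the second-order Taylor model of $P_{w,\mu}\circ R_x$ over $\|\xi\|\le\theta^5$ and moves to $R_x(\xi)$. This is the subproblem of [17, 18] with $y_i=\mu/s_i$ and a fixed radius. The iteration ends at the first point that is one of the following.

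- A *cutoff*: some slack is below $\theta$.
- A *center*: all slacks are at least $\theta$, $\|\operatorname{grad}P_{w,\mu}\|\le\mu$, and $\operatorname{Hess}P_{w,\mu}\succeq-\mu I$.

**Lemma 3.1.** The inner iteration stays strictly feasible, decreases $P_{w,\mu}$, and ends within $\theta^{-12}$ steps. Each step has length at most $\Lambda\theta^5$.

*Proof.* Put $\Delta=\theta^5$. On the trust region, the slacks are at least $\theta/2$. Since $\theta\le N^{-40}$, the second and third derivatives of the pullback are bounded there by $\theta^{-4}$. At a nonterminal point, the negative gradient or a direction of negative curvature decreases the model by at least $\mu\Delta^2/2$. The Taylor error is at most $\theta^{-4}\Delta^3/6\le\mu\Delta^2/6$. So each step gains at least $\theta^{11}/3$, while $|P_{w,\mu}|\le4N$ along the iteration. ∎

A *walk* repeats the inner iteration while the tilt moves randomly and the constraints are slowly relaxed. Its increments at level $j$ are
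$$\zeta^t=(z^t,\theta'\mathbf 1),\qquad z^t\sim\mathcal N\big(0,(N^3\ell')^2I\big)\ \text{ independent}.$$

**Algorithm 1** (Walk from an admissible state $\mathcal S$ of level $j\le J$).

*Input:* data $w^t=(v^t,b^t)$ for $0\le t\le\tau$, with $w^t-w^{t-1}=\zeta^t$.

For $t=0,\dots,\tau$:

1. If $\|w^t-\bar w\|_\Sigma>N^2$, stop.
2. Let $P^t$ be the barrier function with data $(v^t,b^t+2N^2\beta')$ and parameter $\mu'$. Among those of $\bar x$, $x^{t-1}$, $\check x^{t-1}$ that are defined, select a point of least $P^t$. Run the inner iteration of level $j+1$ from it.
3. As soon as a visited point $x$, including the selected one, satisfies
$$\|x-\bar x\|>r\quad\text{or}\quad f_{\bar v}(x)<f_{\bar v}(\bar x)-N^3\mu,$$
stop and return $x$ as a *witness*.
4. Let $x^t$ be the last point. If it is a center, form the *successor* $\mathcal S^t=(x^t,w^t,\nu',p',\beta')$. If in addition $j<J$, run a free walk from $\mathcal S^t$, and let $\check x^t$ be its witness if it returns one.

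A *free walk* is a walk with $\tau=T-1$ and $w^0\sim\mathcal N(\bar w,\Sigma-\Sigma')$ drawn independently of the increments. It does not use the input $w$. Its role is to test whether the next level would move far from its starting state.

### 3.3 Outer Iteration

Put $\alpha=\mu_{J-1}^3$ and $\hat\mu_l=\alpha^{10(1+2^l)}$.

**Algorithm 2** (Outer iteration).

1. Set $\nu_i=\gamma/(2N)$, $p_i=\nu_i\operatorname{grad}g_i(x_0)$, and $\beta_i=\theta_0/N^3$. Split $w$ at the resulting $\Sigma_0$ to obtain $\bar w_0$. Abort unless $\mathcal S_0=(x_0,\bar w_0,\nu,p,\beta)$ is admissible.
2. For $j=0,\dots,J-1$:
   - Regard $w$ as having law $\mathcal N(\bar w_j,\Sigma_j)$, and split it at $\Sigma_{j+1}$ to obtain $w'$.
   - Draw $\tau$ uniformly from $\{0,\dots,T_j-1\}$, draw the increments, and walk from $\mathcal S_j$ along $w^t=w'-\sum_{l=t+1}^{\tau}\zeta^l$.
   - If a successor $\mathcal S^\tau$ is formed, set $\mathcal S_{j+1}=\mathcal S^\tau$. Otherwise abort.
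3. With $(\bar x,\bar y)$ taken from $\mathcal S_J$, define
$$\Psi(\xi,y)=\Big(\nabla_\xi\mathcal L_w(R_{\bar x}(\xi),y),\ \big(y_i(g_i(R_{\bar x}(\xi))+b_i)\big)_{i}\Big).$$
Starting from $\omega_0=(0,\bar y)$, take the extrapolation steps
$$\omega_{l+1}=\omega_l-\mathrm D\Psi(\omega_l)^{-1}\big(\Psi(\omega_l)-\hat\mu_{l+1}(0,\mathbf 1)\big).$$
For $\omega_l=(\xi_l,y_l)$, output $(R_{\bar x}(\xi_l),y_l)$.

Step 3 is the extrapolation of [11, 17], written in a fixed tangent space. We work in exact real arithmetic. A *step* is one evaluation of the data and their first two derivatives, one retraction, one random draw, one trust region subproblem, or one standard matrix computation of size $O(n+m)$.

## 4 Complexity Analysis

We write $a\lesssim b$ if $a\le K^cb$ for an absolute constant $c$ that does not depend on $C$. The symbol $O^*(b)$ denotes a quantity of norm $\lesssim b$. Only finitely many such constants occur, and we take $C$ so large that each $K^c\le Q^{1/10}$. Conditions (S1)–(S3) contain no hidden constants, so these factors do not accumulate over the levels.

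In an admissible state,
$$r^2\lesssim\mu,\qquad r\lesssim\ell,\qquad\mu\lesssim\theta/N^3,\qquad\|\bar y\|_1\le K.$$
All data used in a walk have norm at most $2$, and all slacks are at most $2N$.

### 4.1 Analysis of the Walks

We begin with properties of the covariance.

**Lemma 4.1.** Let $\mathcal S$ be admissible.

(a) Every $v\in\mathbb R^n$ can be written as $u_0+\sum_iu_ia_i$ with $\|u_0\|\le2\ell\|v\|_\Sigma$ and $|u_i|\le\nu_i\|v\|_\Sigma$.

(b) We have $\|v\|_\Sigma\le\|v\|/\ell$ and $\|\Pi_{\bar x}v\|_\Sigma\lesssim\|v\|_\Sigma$. If $x\in\mathcal X$ and $\|x-\bar x\|\le2r$, then $\|\operatorname{grad}g_i(x)\|_\Sigma\le2/\nu_i$.

(c) We have $\beta'\le2\eta\beta$ and $\|\cdot\|_\Sigma\le3N\eta\|\cdot\|_{\Sigma'}$. In particular, $\Sigma'\preceq\Sigma/2$.

*Proof.* The norm $\|v\|_\Sigma$ is the least value of $\|(z_0,z_1,\dots,z_m)\|$ over all representations $v=\ell z_0+\sum_iz_ip_i$. With (S2), this gives (a) and the first bound in (b). By (3) and (S2),
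$$\|\nu_i\operatorname{grad}g_i(x)-p_i\|\le\ell/N+O^*(\gamma r)\le\ell,$$
which gives the last bound in (b). The bound on the projection then follows from (a), since $\Pi_{\bar x}a_i=a_i$. Finally, (S3) and (4) give $\|p_i'\|_\Sigma\le2\eta$, $\ell'\le\eta\ell$, and $\beta'\le2\eta\beta$, which imply (c). ∎

The next lemma is a local nonconvex version of a familiar comparison along the central path in linear programming [22].

**Lemma 4.2.** Let $\mathcal S$ be admissible. Let $x\in\mathcal X$ with $\|x-\bar x\|\le2r$, and let $\|w\|\le2$ and $\|w-\bar w\|_\Sigma\le\rho$, where $1\le\rho\le Q^2$. Suppose that $s=g(x)+b\ge0$ and $y\ge0$ satisfy
$$\|y\|_1\le K,\qquad\langle y,s\rangle\le\mu,\qquad\|\operatorname{grad}_x\mathcal L_w(x,y)\|\le r.$$
Then $s_i\lesssim\rho\bar s_i$ and $y_i\lesssim\rho\bar y_i$ for all $i$.

*Proof.* By Lemma 4.1(a) and (S2), $v-\bar v=u_0+\sum_iu_ia_i$ with $\|u_0\|\le2\rho\ell$ and $|u_i|\le\bar y_i/4$. Also by (S2), $b_i-\bar b_i^+=c_i+O^*(\rho\mu)$ with $|c_i|\le\bar s_i/4$. Comparing the gradients of the two Lagrangians by (3), we obtain
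$$\sum_i(y_i-\bar y_i-u_i)a_i=O^*(\rho r).$$
Take the inner product with $x-\bar x$, and use $\langle a_i,x-\bar x\rangle=s_i-\bar s_i-c_i+O^*(\rho\mu)$. Expanding gives
$$\sum_i\big[y_i(\bar s_i+c_i)+(\bar y_i+u_i)s_i\big]=\langle y,s\rangle+\sum_i(\bar y_i+u_i)(\bar s_i+c_i)+O^*(\rho\mu)\lesssim\rho\mu.$$
The left side is at least $\frac34(\langle y,\bar s\rangle+\langle\bar y,s\rangle)$. The claim follows from $\bar y_i\bar s_i=\mu$. ∎

We next show that a witness is feasible for the state that started the walk and is almost as good as $\bar x$.

**Lemma 4.3.** Every walk from an admissible state is well defined. Each point $x$ visited at time $t$ satisfies
$$\|x-\bar x\|\le2r,\qquad g(x)+\bar b^+>0,$$
$$f_{\bar v}(x)-f_{\bar v}(\bar x)\le12N^2\mu,\qquad|\langle v^t-\bar v,x-\bar x\rangle|\le11N^2\mu.$$
Each successor satisfies $\bar s_i'\lesssim\bar s_i$ and $\bar y_i'\lesssim\bar y_i$, and is admissible if $j<J$.

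*Proof.* See Appendix A. ∎

For the analysis only, we let the loop in Step 2 of Algorithm 2 run for $j=J$ as well. The walks use $w$ only through $w'$. By (2) and induction, conditionally on $\mathcal S_0,\dots,\mathcal S_j$,

$$
w\sim\mathcal N(\bar w_j,\Sigma_j),\qquad w'\sim\mathcal N(\bar w_j,\Sigma_j-\Sigma_{j+1}). \tag{7}
$$

Each cutoff, and each witness from the next level, offers a definite decrease of the barrier function. The total decrease is bounded, so both are rare at a random time.

**Proposition 4.4.** The probability that $\mathcal S_0$ is admissible but $\mathcal S_{J+1}$ is not reached is at most $3(J+1)N^{-2}$.

*Proof.* See Appendix B. ∎

### 4.2 Decay of the Degeneracy

For an admissible state of level $j\ge1$, let $Z(\mathcal S)$ be the set of triples $(x,y,w)$ such that $(x,y)$ is a KKT pair of RNLO($w$) and
$$\|x-\bar x\|\le2r,\qquad\|y\|_1\le K,\qquad\|w-\bar w\|_\Sigma\le Q^2.$$
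In this definition $w$ ranges over all data, so $Z(\mathcal S)$ depends only on the state.

A *pattern* of a triple is any index set that contains the support of $y$ and is contained in the active set. The *degeneracy* $k(\mathcal S)$ is the largest size of the symmetric difference of two patterns of triples in $Z(\mathcal S)$. It is zero if $Z(\mathcal S)$ is empty. Clearly $k(\mathcal S)\le m$.

**Proposition 4.5.** Let $\mathcal S$ be admissible of level $1\le j\le J-2$, and let $w'\sim\mathcal N(\bar w,\Sigma-\Sigma')$. Outside an event of probability $N^{-2}$, every successor $\mathcal S'$ with mean $w'$ satisfies $k(\mathcal S')\le k(\mathcal S)/2$.

*Proof.* See Appendix C. ∎

### 4.3 Transition to Local Convergence

For a state of level $J$, put
$$B=\{i:\bar y_i\ge\bar s_i\},\qquad W=\{\xi\in T_{\bar x}\mathcal M:\langle a_i,\xi\rangle=0\text{ for }i\in B\},$$
and let $H=\operatorname{Hess}_x\mathcal L_{\bar w}(\bar x,\bar y)$. Consider the conditions

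$$
\max\{\bar y_i,\bar s_i\}\ge\alpha\ \text{ for all }i,\qquad\Big\|\sum_{i\in B}z_ia_i\Big\|\ge\alpha\|z\|\ \text{ for all }z\in\mathbb R^B, \tag{8}
$$
$$
\langle H\xi,\xi\rangle\ge\alpha\|\xi\|^2\ \text{ for all }\xi\in W. \tag{9}
$$

**Lemma 4.6.** (a) If $k(\mathcal S_{J-1})=0$, then $\mathcal S_J$ satisfies (8).

(b) If $\mathcal S_J$ satisfies (8) but not (9), then the conditional probability of reaching $\mathcal S_{J+1}$ is at most $N^{-2}$.

*Proof.* See Appendix D. ∎

**Lemma 4.7.** Suppose that $\mathcal S_J$ satisfies (8) and (9), and that $\|w-\bar w_J\|_{\Sigma_J}\le N^2$. Then the outputs of Step 3 converge to an $\alpha/2$-nondegenerate KKT pair $(x^*,y^*)$ of RNLO($w$), with $\|x^*-\bar x_J\|\le\alpha$. For $l\ge1$, the $l$th output has positive slacks and multipliers and lies within $2^{-2^l}$ of $(x^*,y^*)$.

*Proof.* See Appendix E. ∎

We can now prove the main result. Let $\mathcal G$ be the event that $\|w\|\le1$ and $g(x_0)+b\ge\Lambda^{-1}\mathbf 1$.

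**Theorem 4.8.** Suppose Assumptions A1 and A2. Steps 1 and 2 of Algorithm 2 take at most $N^{O(\log^3(m+1))}$ steps. Except with probability at most $\delta$ over $w$ and the draws of the algorithm, the following hold whenever $\mathcal G$ occurs.

1. The algorithm does not abort, and its outputs converge to a KKT pair $(x^*,y^*)$ of RNLO($w$).
2. This pair is $N^{-O(\log^3(m+1))}$-nondegenerate. In particular, $x^*$ is a strict local minimum satisfying the LICQ, the SC, and the SOSC. Moreover, $f_v(x^*)\le f_v(x_0)+1/N$.
3. For $l\ge1$, the $l$th output is strictly feasible and lies within $2^{-2^l}$ of $(x^*,y^*)$. Each output costs one linear system.

*Proof.* A walk of level $j$ makes at most $T_j$ calls to the inner iteration and at most $T_j$ calls to free walks of level $j+1$. We have $\prod_{j=0}^JT_j\le(2N^6)^{J+1}/\mu_{J+1}$. Lemma 3.1 and (4) therefore bound the number of steps by $N^{O(J^3)}$.

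We have $\Sigma_0\preceq N^{-18}I\prec\sigma^2I$. By Markov's inequality, $\|w-\bar w_0\|\le1/(4N)$ except with probability $N^{-2}$. Together with $\mathcal G$, this gives $\|\bar w_0\|\le5/4$ and $\bar s_i,\bar y_i\in[1/(2N),2N]$. The gradient of the Lagrangian then has norm at most $3N^3\le r_0$. Since $\mu_1=\eta^3$, the remaining conditions in (S1)–(S3) are immediate. So $\mathcal S_0$ is admissible.

Now exclude the following events:

- the event of Proposition 4.4;
- the exceptional events of Proposition 4.5 for $j=1,\dots,J-2$, to which (7) applies;
- the event that $\mathcal S_J$ satisfies (8), violates (9), and is followed by $\mathcal S_{J+1}$;
- the event $\|w-\bar w_J\|_{\Sigma_J}>N^2$, which has probability at most $N^{-2}$ by (7).

The total probability excluded is at most $(4J+4)N^{-2}\le\delta$. On the rest of $\mathcal G$, we have $k(\mathcal S_{J-1})\le m2^{-(J-2)}<1$. Lemmas 4.6 and 4.7 give all assertions except the bound on the objective.

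For that bound, (10) in Appendix A gives $f_{\bar v_1}(\bar x_1)\le f_{\bar v_1}(x_0)+N^2\mu_1$. Summing the displacements over the later levels shows that $\|x^*-\bar x_1\|\lesssim\eta$ and $\|v-\bar v_1\|\lesssim\eta$, which suffices. ∎

The event $\mathcal G$ says only that the perturbation is small and leaves $x_0$ interior. For example, if $g(x_0)\ge2\Lambda^{-1}\mathbf 1$ and $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2\le\delta/(\Lambda^2(n+m))$, then $\mathcal G$ has probability at least $1-\delta$.

## 5 Application to Problems with Equality Constraints

Add constraints $h_l(x)+c_l=0$ for $l=1,\dots,m_e$, where the functions $h_l$ obey the bounds in Assumption A2. Let $(v,b,c)\sim\mathcal N(0,\sigma^2I)$. The perturbed equations may have no solution, so the conclusion involves a penalty function.

**Corollary 5.1.** Let $\rho\ge2$, and let $N$ also bound $\rho$ and $m_e$. Except with probability at most $\delta$, the following holds whenever $\|(v,b,c)\|\le1/2$ and $g(x_0)+b\ge\Lambda^{-1}\mathbf 1$. In $N^{O(\log^3(m+m_e+1))}+O(\log\log(1/\epsilon))$ steps, one computes a point within $\epsilon$ of a strict local minimum $x^*$ of
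$$f_v(x)+\sum_l\rho_l|h_l(x)+c_l|\quad\text{subject to}\quad g(x)+b\ge0,$$
for some weights with $|\rho_l-\rho|\le1$. If $h(x^*)+c=0$, then $x^*$ is a strict local minimum of the problem with the equality constraints, and it satisfies the LICQ, the SC, and the SOSC.

*Proof.* Draw independent $\mathcal N(0,N^{-4})$ variables $e_l,e_l',e_l''$, and put $\rho_l=\rho+e_l''$. On $\mathcal M\times\mathbb R^{m_e}$, minimize $f_v(x)+\sum_l\rho_lt_l$ subject to
$$g(x)+b\ge0,\qquad t_l+e_l\pm(h_l(x)+c_l)\ge0,\qquad\Lambda+4-t_l+e_l'\ge0.$$
Start from $x_0$ and $t_l=\Lambda+2$. This is an instance of (1) with constants $N^{O(1)}$ and covariance at least $N^{-4}I$. Under the stated conditions, its event $\mathcal G$ fails with probability $O(N^{-3})$. Apply Theorem 4.8 with $\delta/2$.

At the resulting minimum, $t_l=|h_l(x^*)+c_l|-e_l$, and the upper bounds on $t$ are inactive. This gives the first assertion. If $h(x^*)+c=0$, both constraints of each pair are active. Their gradients span the same space as $(\operatorname{grad}h_l,0)$ and the $t_l$-direction. Hence the three conditions pass to the original problem, with the difference of the paired multipliers as the multiplier of $h_l$. ∎

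## 6 Conclusion

After a Gaussian perturbation, an interior point method can reach the setting of the classical local theory in quasi-polynomially many steps, with no constraint qualification assumed. The result is theoretical: the constants are very large, and we report no numerical experiments. Three questions remain.

1. **The exponent.** The bound is polynomial for each fixed $m$. We prove no lower bound and do not claim that $\log^3m$ is optimal.
2. **Standard methods.** Algorithm 2 makes random moves that practical solvers do not make. Our analysis does not cover the unmodified method of [18].
3. **Equality constraints.** The minimum in Corollary 5.1 may be infeasible. It would be useful to find weak conditions that exclude this outcome.

## Appendix A: Proof of Lemma 4.3

We argue by downward induction on $j$ and, within a walk, by induction on $t$.

*Feasibility and distance.* Put $b^{t+}=b^t+2N^2\beta'$. Step 1 of Algorithm 1, Lemma 4.1(c), (S1), and (S2) give
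$$\bar b^+-\bar s/2\le\bar b^+-3N^2\beta\le b^{t+}\le\bar b^+.$$
Thus $\bar x$ has slacks at least $\theta/2$ at time $t$. The points $x^{t-1}$ and $\check x^{t-1}$ are strictly feasible at time $t-1$, the latter by the induction hypothesis. Their slacks at time $t$ therefore exceed $\theta'$. So Lemma 3.1 applies, and each visited point satisfies $g(x)+\bar b^+\ge g(x)+b^{t+}>0$.

The selected point is within $r+2r'\le2r$ of $\bar x$. Each inner step starts within $r$ of $\bar x$ and has length at most $r$. Hence $\|x-\bar x\|\le2r$.

*Objective values.* Since $P^t(x)\le P^t(\bar x)$, inequality (5) yields

$$
f_{v^t}(x)-f_{v^t}(\bar x)\le N^2\mu'\le\mu. \tag{10}
$$

Let $D=f_{\bar v}(x)-f_{\bar v}(\bar x)$ and $s=g(x)+\bar b^+$. By (3) and (S1), $\mathcal L_{\bar w}(\cdot,\bar y)$ changes by $O^*(\mu)$ between $\bar x$ and $x$. Hence $\langle\bar y,s\rangle\le D+O^*(\mu)$, and
$$\sum_i\bar y_i|\langle a_i,x-\bar x\rangle|\le\langle\bar y,s+\bar s\rangle+O^*(\mu)\le D+O^*(\mu).$$
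Lemma 4.1(a) and (S2) now give
$$|\langle v^t-\bar v,x-\bar x\rangle|\le4N^2\mu+N^2\gamma(D+O^*(\mu))\le5N^2\mu+\tfrac12\max\{D,0\}.$$
Together with (10), this proves $D\le12N^2\mu$ and then the bound $11N^2\mu$.

*Successors.* Apply Lemma 4.2 to a center, with data $(v^t,b^{t+})$ and $\rho=2N^2$. We obtain $\bar s_i'\lesssim\bar s_i$ and $\bar y_i'\lesssim\bar y_i$. Since $\bar y_i'\bar s_i'=\mu'$, also
$$(\mu'/\mu)\bar y_i\lesssim\bar y_i',\qquad(\mu'/\mu)\bar s_i\lesssim\bar s_i'.$$

Let $j<J$. Condition (S1) follows from the definition of a center, $\|w^t-\bar w\|\le N^{-7}$, (4), and (6). For (S2), we have $\nu_i'\lesssim\gamma^2\bar y_i'$ and $\varepsilon\bar s_i\lesssim\gamma^2\bar s_i'$. Moreover,
$$\|p_i'-\nu_i'a_i'\|\lesssim(\mu'/\mu)\sqrt\mu\lesssim\eta\ell'.$$
For (S3), inequality (4) gives $\varepsilon'\le\eta^3\varepsilon$. Hence $\varepsilon'\bar y_i'\lesssim\eta^3\nu_i'$ and $\varepsilon'\bar s_i'\lesssim\eta^3\beta_i'$. Finally,
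$$\nu_i'\beta_i'\ge\varepsilon^2\mu=\gamma^4\mu_{j+1}^2/\mu_j\ge\gamma^4\eta^{-3}\mu_{j+2}\ge\eta^{-2}\mu_{j+2}.\qquad∎$$

## Appendix B: Proof of Proposition 4.4

Let $\pi(\mathcal S)$ be the probability that a free walk from $\mathcal S$ returns a witness, with $\pi=0$ at level $J+1$. Also $\pi=0$ at level $0$, because $\mathcal X$ has diameter at most $r_0$ and $f_{\bar v}$ varies on it by at most $N^3$.

*Step 1: the path is short.* The parameters satisfy
$$\sqrt T\,N^3\ell'\le\sqrt2\,N^{-4}\ell,\qquad T\theta'\le2N^{-11}(\theta/N^3).$$
By Doob's inequality,

$$
\mathbb E\max_{t\le T}\Big\|\sum_{l\le t}\zeta^l\Big\|_\Sigma^2=O(N^{-7}). \tag{11}
$$

In a free walk, $\mathbb E\|w^0-\bar w\|_\Sigma^2\le2N$. Hence it stops in Step 1 of Algorithm 1 with probability at most $N^{-2}$.

Compare the walk in Algorithm 2 with a free walk observed up to an independent uniform time $\tau$. Given $\tau$ and the increments, their laws of $w^0$ are Gaussians with covariance $\Sigma-\Sigma'\succeq\Sigma/2$, and the means differ by $\sum_{l\le\tau}\zeta^l$. The total variation distance between these Gaussians is at most the $\Sigma$-norm of that difference. By (11), the two walks are within total variation distance $N^{-2}$.

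*Step 2: cutoffs and witnesses give a decrease.* Consider a free walk, and draw one extra increment $\zeta^T$. Call $t$ *live* if $x^t$ is defined. For live $t$, let $\chi^t$ be the indicator of
$$\min\{P^{t+1}(x^t),P^{t+1}(\check x^t)\}\le P^t(x^t)+\langle z^{t+1},x^t\rangle-\mu'/2,$$
where the second term in the minimum is omitted if $\check x^t$ is undefined.

If $x^t$ is a cutoff, the relaxation by $\theta'$ at least doubles one slack. Since $\log2>1/2$, we have $\chi^t=1$.

If $\check x^t$ is defined, put $D'=f_{v^t}(\check x^t)-f_{v^t}(x^t)$. Lemma 4.3 and (5) give $D'\le12N^2\mu'$ and
$$P^{t+1}(\check x^t)-P^t(x^t)-\langle z^{t+1},x^t\rangle\le D'+\langle z^{t+1},\check x^t-x^t\rangle+N^2\mu'.$$
The vector $z^{t+1}$ is independent of $x^t$ and $\check x^t$. If $D'<-N^3\mu'$, then $\chi^t=1$ with probability at least $1/2$. Otherwise $\|\check x^t-x^t\|>r'$. The inner product then has standard deviation at least $N^3\ell'r'=N^3\mu'$, so $\chi^t=1$ with probability at least $1/7$.

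Define $\psi^t=1$ at a cutoff, $\psi^t=\pi(\mathcal S^t)$ at a center, and $\psi^t=\chi^t=0$ if $t$ is not live. We have shown that $\mathbb E\psi^t\le7\,\mathbb E\chi^t$.

*Step 3: the total decrease is bounded.* For live $t$, let $E^t=P^t(x^t)-f_{v^t}(\bar x)$. Since $x^t$ is not a witness, Lemma 4.3 and (5) give $-2N^3\mu\le E^t\le\mu$. If $t+1$ is live, then
$$E^{t+1}\le E^t+\langle z^{t+1},x^t-\bar x\rangle-\chi^t\mu'/2.$$
The partial sums of these inner products over live $t$ form a martingale. By Doob's inequality, its expected maximum modulus is at most $2\sqrt T\,N^3\ell'r\le\mu$. Sum the last display, and count the last live time separately:
$$\mathbb E\sum_{t<T}\chi^t\le1+(4N^3+4)\mu/\mu'\le5N^3\mu/\mu'.$$
Thus $\mathbb E\psi^\tau\le35N^{-3}\le N^{-2}$.

*Step 4: summation over the levels.* In Algorithm 2, let $q_j=\mathbb E[\mathbf 1_{\{\mathcal S_j\text{ reached}\}}\pi(\mathcal S_j)]$, where $\mathcal S_0$ counts as reached if it is admissible. Steps 1–3 give
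$$\Pr(\mathcal S_j\text{ reached},\ \mathcal S_{j+1}\text{ not reached})+q_{j+1}\le q_j+3N^{-2}.$$
Sum over $j=0,\dots,J$ and use $q_0=0$. ∎

## Appendix C: Proof of Proposition 4.5

Put $k=k(\mathcal S)$ and $\epsilon_0=Q^3\eta$.

*Step 1: reduction to an overdetermined system.* Let $\mathcal S'$ be a successor with mean $w'$ and degeneracy $k'>k/2$. We have $\|\bar x'-\bar x\|\le r$ and $\|w'-\bar w\|_\Sigma\le N^2$. By Lemma 4.1(c), each triple in $Z(\mathcal S')$ satisfies $\|w-w'\|_\Sigma\lesssim Q^2\eta$. Hence $Z(\mathcal S')\subseteq Z(\mathcal S)$, and $k\ge k'\ge1$.

Choose two triples in $Z(\mathcal S')$ with patterns $B_1,B_2$ that differ in $k'$ indices. Denote their multipliers and slacks by $(y,s)$ and $(\tilde y,\tilde s)$. For $i\in B_1\setminus B_2$, we have $s_i=\tilde y_i=0$. Lemma 4.2 at $\mathcal S'$ and (S3) at $\mathcal S$ give
$$y_i\tilde s_i\lesssim Q^4\mu'\le Q^4\eta^2\nu_i\beta_i.$$
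So $y_i\lesssim Q^2\eta\nu_i$ or $\tilde s_i\lesssim Q^2\eta\beta_i$. The case $i\in B_2\setminus B_1$ is symmetric. Therefore one of the triples, say the first, has at least $k'/2$ indices with both $y_i\lesssim Q^2\eta\nu_i$ and $s_i\lesssim Q^2\eta\beta_i$.

For each of these indices, subtract $y_i\operatorname{grad}g_i(x)$ from $v$, subtract $s_i$ from $b_i$, and set $y_i$ to zero. This preserves the KKT conditions. By Lemma 4.1(b), the result is a triple in $Z(\mathcal S)$ whose active set $A$ and multiplier support $B$ satisfy

$$
\|w-w'\|_\Sigma\le\epsilon_0,\qquad\|w-\bar w\|_\Sigma\le2N^2,\qquad e:=|A\setminus B|\ge k/4. \tag{12}
$$

Both $A$ and $B$ are patterns, so there are at most $(m+1)^{2k}\le Q^k$ possible pairs. It suffices to show that, for a fixed pair, a triple satisfying (12) exists with probability at most $Q^{-2k}$.

Fix such a pair. Let $Z_{A,B}$ consist of the triples in $Z(\mathcal S)$ with active set $A$, support $B$, and $\|w-\bar w\|_\Sigma\le2N^2$. This set does not depend on $w'$, and we may assume it is nonempty.

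*Step 2: the active gradients have few near-dependencies.* Put $\beta_0=\theta/N^3$ and
$$\|z\|_*=\|(\beta_iz_i/\beta_0)_i\|\ge\|z\|.$$
For a triple in $Z_{A,B}$, Lemma 4.2 and (S2) give $\|y\|_*\le\langle\beta,y\rangle/\beta_0\lesssim1$. We claim that, for each subspace $U\subseteq\mathbb R^A$,

$$
\Big\|\sum_{i\in A}z_ia_i\Big\|_\Sigma\le Q\|z\|_*\ \text{ for all }z\in U\quad\Longrightarrow\quad\dim U\le k+2\le3k. \tag{13}
$$

Take a triple in $Z_{A,B}$ and a vertex $\tilde y$ of the nonempty polytope
$$\{\tilde y\in y+U:\ \tilde y\ge0,\ \langle\mathbf 1,\tilde y\rangle\le\langle\mathbf 1,y\rangle,\ \langle\beta,\tilde y\rangle\le\langle\beta,y\rangle\}.$$
It has at least $\dim U-2$ zero coordinates in $A$, and $\|\tilde y-y\|_*\lesssim1$. Put $\tilde v=v+\sum_i(\tilde y_i-y_i)\operatorname{grad}g_i(x)$. Then $\|\tilde v-v\|_\Sigma\lesssim Q$, so $(x,\tilde y,(\tilde v,b))\in Z(\mathcal S)$. Its active set and its support are patterns that differ in at least $\dim U-2$ indices. This proves (13).

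*Step 3: the scaled KKT map.* Let $\mathcal T=T_{\bar x}\mathcal M$. For a triple in $Z_{A,B}$, write $x=R_{\bar x}(r\xi)$ with $\|\xi\|\le4$. Let $\Omega\subseteq\mathcal T\times\mathbb R^B$ be the set of the resulting pairs $(\xi,y)$. With $\hat f=f_{\bar v}\circ R_{\bar x}$ and $\hat g_i=g_i\circ R_{\bar x}$, define
$$G(\xi,y)=\Big(\sum_{i\in B}y_i\nabla\hat g_i(r\xi)-\nabla\hat f(r\xi),\ \big(-\hat g_i(r\xi)-\bar b_i\big)_{i\in A}\Big)\in\mathcal T\times\mathbb R^A.$$

From now on, inputs carry the norm $(\|\xi\|^2+\|y\|_*^2)^{1/2}$, and outputs carry the restriction of $\|\cdot\|_\Sigma$. Projections and singular values refer to these inner products. The input dimension is $d+|B|$, and the output dimension is $d+|B|+e$.

The KKT conditions state that
$$G(\xi,y)=\big(\mathrm DR_{\bar x}(r\xi)^\top(v-\bar v),\ (b-\bar b)_A\big).$$
By (S1), $v-\bar v$ has Euclidean norm $\lesssim\eta$. So replacing $\mathrm DR_{\bar x}(r\xi)^\top$ by $\Pi_{\bar x}$ changes the right side by $O^*(\eta)$. By Lemma 4.1(b), $\|G\|\lesssim1$ on $\Omega$, and (12) implies

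$$
\operatorname{dist}(o,G(\Omega))\lesssim\epsilon_0,\qquad\text{where } o=\big(\Pi_{\bar x}(v'-\bar v),\ (b'-\bar b)_A\big). \tag{14}
$$

The vector $o$ is Gaussian, with covariance at least $I/2$ in the output inner product. Indeed, $\Sigma-\Sigma'\succeq\Sigma/2$, and the linear map defining $o$ is the identity on the output space. It follows that every orthogonal projection of $o$ has density at most one, even conditionally on the complementary projection. So a $q$-dimensional projection lies in a given set of diameter $D$ with probability at most $D^q$.

Write $G(\xi,y)=(L_1y,L_2\xi)+E(\xi,y)$, where
$$L_1y=\sum_{i\in B}y_ia_i,\qquad L_2\xi=-r(\langle a_i,\xi\rangle)_{i\in A}.$$
For two points of $\Omega$, let $\Delta=(\Delta\xi,\Delta y)$ be their difference, and use $\Delta G$ and $\Delta E$ similarly. Since $r/\ell\lesssim1$ and $r^2/\beta_0\lesssim1$, Assumption A2 gives $\|\Delta E\|\lesssim\|\Delta\|$.

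For any multiplier $y^\circ$ occurring in $\Omega$, put $H^\circ=r\big(\sum_iy_i^\circ\nabla^2\hat g_i(0)-\nabla^2\hat f(0)\big)$. Then $\|H^\circ\|\lesssim1$, and the first block of $E$ satisfies

$$
\|\Delta E_1-H^\circ\Delta\xi\|\lesssim(\|y-y^\circ\|_*+r)\|\Delta\xi\|+\|\Delta y\|_*, \tag{15}
$$

where $y$ belongs to either of the two points. Note that $r\le1/Q$, because $j\ge1$.

*Step 4: strong and weak directions.* Split the singular value decompositions of $L_1$ and $L_2$ at $Q$:
$$L_1:Y_s\oplus Y_w\to O_s\oplus O_w,\qquad L_2:X_s\oplus X_w\to F_s\oplus F_w.$$
The *strong* spaces, with subscript $s$, belong to the singular values above $Q$. The *weak* spaces are their orthogonal complements.

By (13), $\dim Y_w\le3k$. For $u\in F_w$, put $z_i=u_i/\beta_i^2$. The bound $\|L_2^*u\|\le Q\|u\|$ says that $\sum_iz_ia_i$ has Euclidean norm at most $Q\beta_0\|z\|_*/r$. Since $\beta_0\le r\ell$, claim (13) also gives $\dim F_w\le3k$.

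Let $\Delta_s$ be the strong part of $\Delta$, and let $\Pi_s$ be the projection onto $O_s\oplus F_s$. Then

$$
\|\Delta_s\|\lesssim(\|\Pi_s\Delta G\|+\|\Delta\|)/Q\lesssim1/Q. \tag{16}
$$

Partition $\Omega$ into at most $Q^{9k}$ *cells*, on each of which the $Y_w$-component has diameter at most $Q^{-2}$. Fix a cell and take $y^\circ$ from it. By (16), $\|y-y^\circ\|_*\lesssim1/Q$ throughout the cell. Let $\tilde H:X_w\to O_w$ be the compression of $H^\circ$. For two points of the cell, (15) yields

$$
\Pi_{O_w}\Delta G=\tilde H\Delta\xi_w+O^*\big(Q\|\Delta y_w\|_*+\|\Delta_s\|+\|\Delta\|/Q\big). \tag{17}
$$

Split the singular value decomposition of $\tilde H$ at $Q^{-1/2}$. This gives $X_w=X_1\oplus X_0$ and $O_w=O_1\oplus O_0$, where $X_1$ and $O_1$ belong to the singular values above the threshold. Counting dimensions,
$$\dim O_0=e+\dim Y_w-\dim F_w+\dim X_0\ge\dim X_0-3k.$$

*Step 5: the probability for one cell.* We show that (14), with $\Omega$ replaced by the cell, has probability at most $Q^{-11k}$.

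Suppose first that $\dim X_0\ge36k$. By (16) and (17), $\Pi_{O_0}G$ varies by $O^*(Q^{-1/2})$ over the cell. The event confines $\Pi_{O_0}o$ to a set of diameter at most $Q^{-1/3}$. Since $\dim O_0\ge33k$, its probability is at most $Q^{-11k}$.

Suppose next that $\dim X_0<36k$. Let $u$ be the component of $(\xi,y)$ in $X_0\oplus Y_w$, a space of dimension $q\le39k$. Let $V=O_s\oplus F_s\oplus O_1$. Then $\dim V=d+|B|-q$ and $\dim V^\perp=e+q$. Project (17) onto $O_1$ and combine it with the first inequality in (16):
$$\|\Delta\|\lesssim Q^{3/2}\big(\|\Pi_V\Delta G\|+\|\Delta u\|\big)+Q^{-1/2}\|\Delta\|.$$
The last term can be absorbed on the left. Since $V^\perp$ consists of weak outputs, $\|\Pi_{V^\perp}\Delta G\|\lesssim Q\|\Delta\|$. Therefore

$$
\|\Delta G\|\le Q^3\big(\|\Pi_V\Delta G\|+\|\Delta u\|\big). \tag{18}
$$

Divide the cell into at most $(Q/\epsilon_0)^q$ pieces, on each of which $u$ has diameter at most $\epsilon_0$. Fix a piece and condition on $\Pi_Vo$. By (18), the values of $\Pi_{V^\perp}o$ for which (14) holds with this piece form a set of diameter at most $Q^4\epsilon_0$. Summing over the pieces bounds the probability by
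$$(Q/\epsilon_0)^q(Q^4\epsilon_0)^{e+q}=Q^{5q-(C-7)e}\le Q^{195k-(C-7)k/4}\le Q^{-11k}.$$

A sum over the at most $Q^{9k}$ cells gives $Q^{-2k}$, as required in Step 1. ∎

## Appendix D: Proof of Lemma 4.6

Bars and unindexed parameters refer to $\mathcal S_J$. Thus $\mu=\alpha^{C/3}$ and $r\le\alpha^{50}$. By (6), $\nu_i,\beta_i\lesssim\mu_J/\mu_{J-1}\le r$, and hence

$$
\|\cdot\|\lesssim r\|\cdot\|_{\Sigma_J}. \tag{19}
$$

(a) We have $\Sigma_{J-1}\succeq\mu_{J-1}^4I$, so vectors of Euclidean norm $O^*(\alpha)$ have $\Sigma_{J-1}$-norm at most one. Suppose that $y,s\ge0$ satisfy
$$\langle y,s\rangle=0,\qquad\|y\|_1\le K,\qquad\|s-\bar s\|\lesssim\alpha,\qquad\Big\|\sum_i(y_i-\bar y_i)a_i\Big\|\lesssim\alpha.$$
Put $v=\bar v-\operatorname{grad}_x\mathcal L_{\bar w}(\bar x,y)$ and $b=s-g(\bar x)$. Then $(\bar x,y,(v,b))\in Z(\mathcal S_{J-1})$. Since $k(\mathcal S_{J-1})=0$, no index can have $y_i=s_i=0$.

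One such pair $(y,s)$ is obtained from $(\bar y,\bar s)$ by setting $s_i=0$ on $B$ and $y_i=0$ off $B$. These changes are at most $\sqrt\mu$. If $\max\{\bar y_i,\bar s_i\}<\alpha$ for some $i$, we could set both entries to zero, a contradiction.

Now suppose that $\|\sum_{i\in B}z_ia_i\|<\alpha$ for a unit vector $z\in\mathbb R^B$. Choose its sign so that $\langle\mathbf 1,z\rangle\le0$. Move from $y$ along $z$ until a coordinate in $B$ first vanishes. The $\ell_1$-norm does not increase, so the distance moved is at most $2K$. The new pair gives the same contradiction. This proves (8).

(b) By (8), $\bar s_i\le\mu/\alpha$ on $B$ and $\bar y_i\le\mu/\alpha$ off $B$. Let $\lambda<\alpha$ be the least eigenvalue of the compression of $H$ to $W$, with unit eigenvector $u\in W$. Since $\bar x$ is a center,
$$H+\sum_i(\bar y_i/\bar s_i)a_ia_i^\top\succeq-\mu I.$$
Thus $\lambda\ge-O^*(\mu/\alpha^2)$, and so $|\lambda|\le\alpha$.

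Suppose that $\mathcal S_{J+1}$ is reached. Write $\bar x'=R_{\bar x}(\xi)$ with $\|\xi\|\le2r$. By Lemma 4.3, $\bar s_i'\lesssim\mu/\alpha$ on $B$ and $\bar y_i'\lesssim\mu/\alpha$ off $B$. By Appendix A, the right-hand sides defining $\bar s_i$ and $\bar s_i'$ differ by at most $\bar s_i/2$. Hence $|\langle a_i,\xi\rangle|\l\!\!\!\!\;\lesssim\mu/\alpha$ for $i\in B$, and (8) gives $\operatorname{dist}(\xi,W)\lesssim\mu/\alpha^2$.

Both Lagrangian gradients have norm at most $\mu$, and $\|v'-\bar v\|\lesssim r$ by (19). A Taylor expansion gives
$$H\xi+\Pi_{\bar x}(v'-\bar v)-\sum_i(\bar y_i'-\bar y_i)a_i=O^*\big(\mu+r\|\bar y'-\bar y\|\big).$$
By (8), this implies $\|\bar y'-\bar y\|\lesssim r/\alpha$. Taking the inner product with $u$, we find
$$|\langle u,v'-\bar v\rangle|\lesssim\alpha r+\mu/\alpha^2\lesssim\alpha\ell.$$
Given $\mathcal S_J$, this inner product is Gaussian with variance at least $\ell^2/2$. The event therefore has probability $O^*(\alpha)\le N^{-2}$. ∎

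## Appendix E: Proof of Lemma 4.7

By (19), the true data differ from $(\bar v,\bar b^+)$ by $O^*(\alpha^{50})$. Hence $\|\Psi(\omega_0)\|\lesssim\alpha^{50}$, and $\mathrm D\Psi(\omega_0)$ is within $O^*(\alpha^{50})$ of the map
$$(\xi,z)\mapsto\Big(H\xi-\sum_iz_ia_i,\ \ (\bar y_i\langle a_i,\xi\rangle)_{i\in B},\ \ (\bar s_iz_i)_{i\notin B}\Big).$$
To invert this map, solve successively for $z$ off $B$, the component of $\xi$ orthogonal to $W$, its component in $W$, and $z$ on $B$. By (8) and (9), the inverse has norm $O^*(\alpha^{-4})$. The derivative $\mathrm D\Psi$ has Lipschitz constant $O^*(1)$. So $\|\mathrm D\Psi^{-1}\|\lesssim\alpha^{-4}$ within distance $\alpha^{10}$ of $\omega_0$.

Note that $\hat\mu_0=\alpha^{20}$ and $\hat\mu_{l+1}=\hat\mu_l^2/\alpha^{10}$. Suppose that $\omega_l$ lies in this ball and $\|\Psi(\omega_l)\|\le2\sqrt m\,\hat\mu_l$, as is true for $l=0$. Then
$$\|\omega_{l+1}-\omega_l\|\lesssim\alpha^{-4}\hat\mu_l,\qquad\|\Psi(\omega_{l+1})-\hat\mu_{l+1}(0,\mathbf 1)\|\lesssim\alpha^{-8}\hat\mu_l^2.$$
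The second quantity is at most $\hat\mu_{l+1}/2$, and the step lengths sum to at most $\alpha^{15}$. The induction therefore continues. The sequence converges to a zero $\omega^*$ of $\Psi$, with $\|\omega_l-\omega^*\|\lesssim\alpha^{-4}\hat\mu_l$. This gives the stated error bound.

For $l\ge1$, each product of a multiplier and its slack is at least $\hat\mu_l/2$. The multipliers on $B$ and the slacks off $B$ stay above $\alpha/2$, so both factors are positive. The limit is thus a KKT pair with active set $B$ and SC margin $\alpha/2$.

Between $\omega_0$ and $\omega^*$, the constraint gradients and the Lagrangian Hessian of the pullback change by $O^*(\alpha^{15})$. By (8), each unit vector orthogonal to the new active gradients lies within $O^*(\alpha^{14})$ of $W$. At a KKT pair, the Hessian of the pullback is the pullback of the Riemannian Hessian. Moreover, $\mathrm DR_{\bar x}(\xi^*)$ is within $O^*(\alpha^{15})$ of an isometry. Hence (8) and (9) give the LICQ and the SOSC with margin $\alpha/2$. ∎
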